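\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{A Short Analysis of Multi-View Active Learning\\ in the Non-Realizable Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Wang and Zhou (2010) says that, under $\alpha$-expansion and
non-degradation, querying the points on which two views disagree reaches excess error
$\epsilon$ with $\widetilde{O}(\log\frac1\epsilon)$ labels, even with unbounded Tsybakov
noise. We replace their eight-case analysis by one inequality for the average error of
the two views. Like the original, our proof needs the noise condition to hold with the
same constants on all queried regions. The original proof treats this as no loss of
generality. We show by a three-point example that the theorem is false without it. The
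original proof also analyzes each round as if only the newest labels were used for
training. Granting this, we obtain the original constants. We then remove this second
supposition, at no cost when $\alpha\ge1$ and at the cost of a constant factor in the
number of labels when $\alpha<1$.
\end{abstract}

\section{Introduction}

An active learner chooses which instances to have labeled, and its \textit{sample
complexity} is the number of labels it needs. When every instance has two views, a
natural strategy is to train one classifier per view and to query \textit{contention
points}, on which the two classifiers differ \cite{MMK02}.

Wang and Zhou \cite{WZ10} analyzed this strategy under Tsybakov noise. Their Theorem~1
states that after $\widetilde{O}(\log\frac1\epsilon)$ queries,\footnote{$\widetilde{O}$
suppresses a factor $\log\log\frac1\epsilon$.} the intersection or the union of the two
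classifiers has excess error at most $\epsilon$. Their proof follows the intersection
and the union separately, and goes through eight cases to decide which of them improves
in a given round. Its statistical step rests on two suppositions that are absent from
the statement. The first is that the noise condition holds on every contention region
with the same constants; we call this the \textit{local noise condition}. The second is
that a classifier trained on all labels so far may be treated as if it were trained on
the newest batch.

We follow the average error of the two views instead, and the cases disappear.
Specifically:

\begin{itemize}
\item[-] Under the same two suppositions, we prove the theorem with its original
constants in a few lines (Theorem~\ref{thm:batch}). For $\epsilon\le\frac1{16}$ the proof
shows that \textit{both} output classifiers are accurate.

\item[-] We remove the second supposition and analyze the algorithm exactly as it is
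specified (Theorem~\ref{thm:pool}). The constants are the original ones for
$\alpha\ge1$. For $\alpha<1$ the batch size grows by a factor that depends only on
$\alpha$ and the noise exponent.

\item[-] We show that the first supposition cannot be removed
(Theorem~\ref{thm:counter}). So we do not prove the statement literally as printed,
because that statement is false.
\end{itemize}

Sections 2 and 3 cover earlier work and notation, and Section 4 relates
$\alpha$-expansion to the average error. Section 5 proves the theorem. Section 6, which
the proof does not use, examines what happens without the local noise condition.
Section 7 concludes.

\section{Related Work}

Blum and Mitchell \cite{BM98} introduced co-training with two views, and Balcan et al.\
\cite{BBY05} analyzed it under an expansion assumption. Muslea et al.\ \cite{MMK02} used
contention points for active learning. Wang and Zhou \cite{WZ08} obtained sample
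complexity $\widetilde{O}(\log\frac1\epsilon)$ for this method under expansion in the
realizable case. With a single view and unbounded Tsybakov noise, Castro and Nowak
\cite{CN08} and Hanneke and Yang \cite{HY15} proved lower bounds polynomial in
$\frac1\epsilon$. Our counterexample uses a standard device of such lower bounds, a point
whose label is almost a fair coin.

The closest work is \cite{WZ10}, which contains the only proof of the theorem known to
us. From it we keep the splitting of the error between the contention region and its
complement, and the use of uniform convergence and the noise condition inside that
region. Our other two tools are also known. The decomposition of an average error into
joint error and half the disagreement is used in the study of majority votes by Germain
et al.\ \cite{GLLMR15}. The ``be-the-leader'' inequality comes from online learning; see
Kalai and Vempala \cite{KV05} and Cesa-Bianchi and Lugosi \cite[Lemma~3.1]{CL06}. We
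prove both below. Theorem~\ref{thm:free} applies the idea of maximizing agreement on
unlabeled data, as analyzed by Dasgupta et al.\ \cite{DLM02} and by Balcan and Blum
\cite{BB10}.

\section{Preliminaries}

We work in the setting of \cite[Theorem~1]{WZ10}. Let $\mathcal D$ be a distribution on
$X\times\{0,1\}$, where $X=X_1\times X_2$. For $v=1,2$, let $\mathcal H_v$ be a class of
classifiers that depend only on $x_v$, with VC-dimension at most $V$, where $V\ge1$. We
identify a classifier with the subset of $X$ that it labels $1$. Its error rate is $R(S)$
under $\mathcal D$, and $R(S\mid Q)$ under $\mathcal D$ conditioned on $x\in Q$. Both
$\Delta$ and $\oplus$ denote symmetric difference.

Let $\varphi_v(x_v)=\Pr(y=1\mid x_v)$. The Bayes classifier
$\{\varphi_v\ge\frac12\}$ of view $v$ is assumed to lie in $\mathcal H_v$. The two Bayes
classifiers are assumed to agree almost surely, and we write $S^*$ for either one. Every
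$S\subseteq X$ satisfies $R(S)-R(S^*)\le\Pr(S\Delta S^*)$.

The Tsybakov noise condition asks that $\Pr(|\varphi_v-\frac12|\le t)\le C_0t^\lambda$
for $0<t\le\frac12$, where $C_0,\lambda>0$. It implies \cite[Proposition~1]{T04} that
\begin{equation}\label{eq:noise}
R(S)-R(S^*)\ \ge\ C_1\Pr(S\Delta S^*)^k\qquad\text{for all }S\in\mathcal H_v,
\end{equation}
where $k=\frac{1+\lambda}{\lambda}$ and
$C_1=2C_0^{-1/\lambda}\lambda(\lambda+1)^{-1-1/\lambda}$. (With $p=\Pr(S\Delta S^*)$, the
left side is at least $2t(p-C_0t^\lambda)$; maximize over $t$.) We also use the
Vapnik--Chervonenkis uniform convergence bound \cite[Chapter~4]{AB99}.

\begin{lemma}\label{lem:vc}
There is an absolute constant $C$ with the following property. For a class of
VC-dimension at most $V$ and an i.i.d.\ sample of size at least
$\frac{C}{\gamma^2}(V+\log\frac1\delta)$, with probability at least $1-\delta$ every
classifier in the class has empirical error rate within $\gamma$ of its true error rate.
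\end{lemma}

\section{$\alpha$-Expansion and the Average Error}

For $S_1\in\mathcal H_1$ and $S_2\in\mathcal H_2$, let $E_v=S_v\Delta S^*$ and put
\[
e=\Pr(E_1\cap E_2),\qquad q=\Pr(S_1\oplus S_2),\qquad
\Phi=\tfrac12\big(\Pr(E_1)+\Pr(E_2)\big).
\]
These are the joint error, the contention mass and the \textit{average error}. The set
$E_1\cap E_2$ is the disjoint union of $S_1\cap S_2-S^*$ and
$\overline{S_1}\cap\overline{S_2}-\overline{S^*}$, so Definition~1 of \cite{WZ10} reads
as follows.

\begin{definition}
For $\alpha>0$, $\mathcal D$ is $\alpha$-expanding with respect to
$\mathcal H_1\times\mathcal H_2$ if $q\ge\alpha e$ for every pair
$(S_1,S_2)\in\mathcal H_1\times\mathcal H_2$.
\end{definition}

Throughout, $a=\frac{\alpha}{\alpha+2}$.

\begin{lemma}\label{lem:avg}
Every pair satisfies
\[
\Phi=e+\tfrac q2
=\tfrac12\Big(\Pr\big((S_1\cap S_2)\Delta S^*\big)+\Pr\big((S_1\cup S_2)\Delta S^*\big)\Big).
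\]
Under $\alpha$-expansion, moreover, $q\ge2a\Phi$.
\end{lemma}

\begin{proof}
Of the two classifiers $S_1,S_2$, both differ from $S^*$ on $E_1\cap E_2$, exactly one
does on $S_1\oplus S_2$, and neither does elsewhere. The same is true of the two
classifiers $S_1\cap S_2$ and $S_1\cup S_2$. This gives both equalities. Expansion then
gives $\Phi\le\frac q\alpha+\frac q2=\frac q{2a}$.
\end{proof}

So a bound on $\Phi$ controls the intersection and the union together.

\section{Multi-view Active Learning with Local Noise Condition}

Table~\ref{tab:alg} restates the algorithm of \cite{WZ10}. As there, the supply of
unlabeled data is unlimited, so each batch is an i.i.d.\ sample given the earlier ones.
We write $E_v^i,e_i,q_i,\Phi_i$ for the quantities of Section 4 at the pair
$(S_1^i,S_2^i)$, and $\widehat R_i$ for the empirical error rate on batch $i$ alone. If
some $q_i$ is $0$, nothing is left to query and the algorithm keeps its current pair.
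Under expansion that pair has $\Phi_i=0$ by Lemma~\ref{lem:avg}, so we disregard this
case in the proofs of this section.

\begin{table}[ht]
\centering
\caption{Multi-view active learning}\label{tab:alg}
\smallskip
\begin{tabular}{l}
\hline\noalign{\smallskip}
\textbf{Input:} number of rounds $s$ and batch size $m$. Set $Q_{-1}=X$.\\
\textbf{For} $i=0,1,\dots,s$:\\
\qquad draw $m$ random instances from $Q_{i-1}$ and query their labels (batch $i$);\\
\qquad for $v=1,2$, let $S_v^i\in\mathcal H_v$ minimize the empirical error on batches $0,\dots,i$;\\
\qquad set $Q_i=S_1^i\oplus S_2^i$.\\
\textbf{Output:} $h_+^s=S_1^s\cap S_2^s$ and $h_-^s=S_1^s\cup S_2^s$.\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

Let $0<\delta<1$ and $0<\epsilon\le\frac18$; a larger $\epsilon$ can be replaced by
$\frac18$. The parameters of \cite[Theorem~1]{WZ10} are
\begin{equation}\label{eq:par}
C_2=\frac{5\alpha+8}{6\alpha+8},\qquad
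s=\bigg\lceil\frac{2\log\frac1{8\epsilon}}{\log\frac1{C_2}}\bigg\rceil,\qquad
m_*=\frac{256^kC}{C_1^2}\Big(V+\log\frac{16(s+1)}{\delta}\Big).
\end{equation}

\begin{definition}
The \emph{non-degradation condition} holds if
$\Pr(E_v^{i+1}-Q_i)\le\Pr(E_v^i-Q_i)$ for $0\le i<s$ and $v=1,2$. The \emph{local noise
condition} holds if, for the same $i$ and $v$,
\begin{equation}\label{eq:local}
R(S\mid Q_i)-R(S^*\mid Q_i)\ \ge\ C_1\Pr(S\Delta S^*\mid Q_i)^k
\qquad\text{for all }S\in\mathcal H_v.
\end{equation}
\end{definition}

Non-degradation is a stated hypothesis of \cite{WZ10}. Inequality (\ref{eq:local}) is
the form in which the proof in \cite{WZ10} uses its supposition that all the $Q_i$ share
the constants $C_0$ and $\lambda$. For $i=-1$ it is just (\ref{eq:noise}).

Let $\theta_{v,i}=\Pr(E_v^i\mid Q_{i-1})$ be the error of view $v$ on the region just
queried, and let $\theta_i=\frac12(\theta_{1,i}+\theta_{2,i})$. For $i\ge1$, the part of
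$E_v^i$ inside $Q_{i-1}$ has mass $\theta_{v,i}q_{i-1}$. By non-degradation, the part
outside has mass at most $\Pr(E_v^{i-1}-Q_{i-1})=e_{i-1}$. Averaging over $v$ gives the
inequality that replaces the case analysis:
\begin{equation}\label{eq:step}
\Phi_0=\theta_0,\qquad \Phi_i\ \le\ e_{i-1}+\theta_i\,q_{i-1}\quad(i\ge1).
\end{equation}
Since $\Phi_{i-1}=e_{i-1}+\frac12q_{i-1}$, the average error falls whenever
$\theta_i<\frac12$. The next lemma bounds $\theta_i$.

\begin{lemma}\label{lem:batch}
Assume the local noise condition, and let $m\ge m_*/b^{2k}$ with $0<b\le1$. With
probability at least $1-\delta$, for all $0\le i\le s$ and $v=1,2$,
\[
\theta_{v,i}^{\,k}\ \le\ \Big(\frac b8\Big)^k+\frac{\widehat R_i(S_v^i)-\widehat R_i(S^*)}{C_1}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:vc} to each view and each batch, conditionally on the earlier
batches, with $\gamma=C_1(b/16)^k$ and failure probability $\frac{\delta}{16(s+1)}$. All
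$2(s+1)$ applications succeed with probability at least $1-\delta$. In that event,
\[
C_1\theta_{v,i}^{\,k}\le R(S_v^i\mid Q_{i-1})-R(S^*\mid Q_{i-1})
\le\widehat R_i(S_v^i)-\widehat R_i(S^*)+2\gamma .
\]
Finally, $2\gamma\le C_1(b/8)^k$ because $k\ge1$.
\end{proof}

\subsection{The Situation Where the Newest Batch Is Fitted}

The proof in \cite{WZ10} applies uniform convergence to $S_v^i$ as though it minimized
$\widehat R_i$. What that step needs is
\begin{equation}\label{eq:fit}
\widehat R_i(S_v^i)\le\widehat R_i(S^*)\qquad\text{for all $i$ and $v$.}
\end{equation}
We first prove the theorem on this footing.

\begin{theorem}\label{thm:batch}
Assume $\alpha$-expansion, non-degradation, the local noise condition and
(\ref{eq:fit}). Take $s$ as in (\ref{eq:par}) and $m\ge m_*$. Then, with probability at
least $1-\delta$, at least one of $h_+^s$ and $h_-^s$ has error rate at most
$R(S^*)+\epsilon$, and both do if $\epsilon\le\frac1{16}$.
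\end{theorem}

\begin{proof}
By Lemma~\ref{lem:batch} with $b=1$, with probability at least $1-\delta$ every
$\theta_i$ is at most $\frac18$. Then $\Phi_0\le\frac18$, and (\ref{eq:step}) and
Lemma~\ref{lem:avg} give
\[
\Phi_i\ \le\ \Phi_{i-1}-\tfrac38q_{i-1}\ \le\ \big(1-\tfrac34a\big)\Phi_{i-1}
\ =\ \frac{\alpha+8}{4\alpha+8}\,\Phi_{i-1}\ \le\ C_2\,\Phi_{i-1}.
\]
Hence $\Phi_s\le C_2^s/8\le8\epsilon^2$. By Lemma~\ref{lem:avg}, the smaller excess error
of $h_+^s$ and $h_-^s$ is at most $8\epsilon^2\le\epsilon$, and the larger is at most
$16\epsilon^2$.
\end{proof}

The number of labels is $(s+1)\lceil m_*\rceil=\widetilde{O}(\log\frac1\epsilon)$. The
proof uses the training rule only through its hypotheses. It therefore also covers the
learner that minimizes $\widehat R_i$ in round $i$, for which (\ref{eq:fit}) is
automatic. It does not need $\Pr(Q_i)$ to be non-increasing, which \cite{WZ10} asserts
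without proof. Since both outputs are accurate, the $\beta$-condition that \cite{WZ10}
introduces to choose between them is not needed either.

\subsection{The Situation Where Only the Pooled Sample Is Fitted}

The algorithm in Table~\ref{tab:alg} minimizes $\widehat R_0+\dots+\widehat R_i$, so
(\ref{eq:fit}) may fail in a given round. It always holds on average over the rounds,
and this is enough.

\begin{theorem}\label{thm:pool}
Assume $\alpha$-expansion, non-degradation and the local noise condition. Take $s$ as in
(\ref{eq:par}) and $m\ge m_*/b^{2k}$, where $b=\min(1,\alpha)$. Then the algorithm in
Table~\ref{tab:alg} satisfies the conclusion of Theorem~\ref{thm:batch}.
\end{theorem}

\begin{proof}
The be-the-leader inequality says that
\[
\sum_{i=0}^n\widehat R_i(S_v^i)\le\sum_{i=0}^n\widehat R_i(S)
\qquad\text{for all }S\in\mathcal H_v .
\]
For $n=0$ this is the definition of $S_v^0$. For $n\ge1$, take $S=S_v^n$ in the
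inequality for $n-1$, add $\widehat R_n(S_v^n)$ to both sides, and use the minimality of
$S_v^n$.

Now take $S=S^*$ and sum the bound of Lemma~\ref{lem:batch} over $i\le n$. With
probability at least $1-\delta$, for all $n$ and $v$ the mean of
$\theta_{v,0}^k,\dots,\theta_{v,n}^k$ is at most $(b/8)^k$. By convexity, the mean of
$\theta_0,\dots,\theta_n$ is at most $b/8$. In particular $\theta_0\le\frac18$.

Lemma~\ref{lem:avg} gives $e\le(1-a)\Phi$ and $q\le2\Phi$, so (\ref{eq:step}) yields
$\Phi_i\le(1-a+2\theta_i)\Phi_{i-1}$ for $i\ge1$. Put $\rho=1-a+\frac b4$. Then also
$8\rho\,\Phi_0=8\theta_0(1-a)+2b\theta_0\le1-a+2\theta_0$. By the AM--GM inequality,
\[
8\rho\,\Phi_s\ \le\ \prod_{i=0}^s(1-a+2\theta_i)\ \le\ \rho^{s+1}.
\]
Since $b\le3a$, we have $\rho\le1-\frac a4=\frac{3\alpha+8}{4\alpha+8}\le C_2$. Thus
$\Phi_s\le C_2^s/8\le8\epsilon^2$, and Lemma~\ref{lem:avg} finishes the proof as before.
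\end{proof}

For $\alpha\ge1$, Theorem~\ref{thm:pool} has the algorithm and the parameters of
\cite{WZ10} unchanged. For $\alpha<1$ the batch size is larger by the factor
$\alpha^{-2k}$. This amounts to computing $m_*$ from the larger, and still valid, noise
constant $C_0/\alpha^{1+\lambda}$. We do not know whether the factor is necessary. It
does not depend on $\epsilon$, $\delta$ or $V$, so the sample complexity is
$\widetilde{O}(\log\frac1\epsilon)$ for every $\alpha>0$.

\section{Multi-view Active Learning without Local Noise Condition}

The argument given in \cite{WZ10} for the noise condition on $Q_i$ produces the constant
$C_0/\Pr(Q_i)$, which grows as the contention region shrinks. The next theorem shows
that this loss is real. Theorem~1 of \cite{WZ10} fails under its printed hypotheses,
even if the batch size is multiplied by any constant.

\begin{theorem}\label{thm:counter}
Fix $\alpha>0$ and $K\ge1$. For every sufficiently small $\epsilon$ there are
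$\delta\in(0,1)$ and an $\alpha$-expanding problem with $V=1$, $\lambda=1$ and $C_0=2$
for which the following holds. Run the algorithm in Table~\ref{tab:alg} with $s$ as in
(\ref{eq:par}) and $m=\lceil Km_*\rceil$, breaking ties in favor of $S^*$. Then
non-degradation always holds, but $R(h_+^s)=R(h_-^s)=R(S^*)+2\epsilon$ with probability
greater than $\delta$.
\end{theorem}

\begin{proof}
Let $p=\sqrt\epsilon$ and $\delta=\epsilon\,8^{-s-2}$. Then $m=\Theta(\log\frac1\epsilon)$,
so for small $\epsilon$ we have $m\ge2$ and $(1-2p)^m\ge\frac12$. Let $x_1=x_2$ take
three values, with
\[
\begin{array}{c|ccc}
 & u & w & z\\ \hline
\text{probability} & p & p & 1-2p\\
\Pr(y=1\mid x) & \frac12+p & \frac12-p & 1
\end{array}
\]
The Tsybakov condition holds with $\lambda=1$ and $C_0=2$, and $S^*=\{u,z\}$. Let
$\mathcal H_1=\{S^*,\{z\}\}$ and $\mathcal H_2=\{S^*,\{u,w,z\}\}$. View 1 can differ from
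$S^*$ only at $u$, and view 2 only at $w$. So $e=0$ for every pair, and
$\alpha$-expansion holds. Once a view selects $S^*$, its point lies outside the
contention region and receives no more labels, so the view selects $S^*$ from then on.
Hence non-degradation holds.

Call a label \textit{misleading} if it differs from the prediction of $S^*$. With
probability at least $p^2(\frac12-p)^2(1-2p)^{m-2}\ge\epsilon/8$, batch $0$ contains $u$
and $w$ once each, both with misleading labels. Then both views are wrong. They stay
wrong as long as, in each later batch, at least half of the labels at $u$ and at least
half of those at $w$ are misleading. Given the instances in a later batch, at least a
quarter of the $2^m$ label sequences have this property, by symmetry. Each sequence has
probability at least $(\frac12-p)^m\ge2^{-m-1}$. So each later batch has the property
with conditional probability at least $\frac18$.

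Therefore, with probability at least $\epsilon\,8^{-s-1}>\delta$, the outputs are
$h_+^s=\{z\}$ and $h_-^s=\{u,w,z\}$. Each has excess error $p\cdot2p=2\epsilon$.
\end{proof}

Theorem~\ref{thm:counter} concerns the algorithm in Table~\ref{tab:alg}. The weaker claim
that \textit{some} learner succeeds with $\widetilde{O}(\log\frac1\epsilon)$ labels does
hold under the printed hypotheses, because expansion over all of
$\mathcal H_1\times\mathcal H_2$ is a very strong assumption.

\begin{theorem}\label{thm:free}
Assume $\alpha$-expansion. From $O\big((V+\log\frac1\delta)/(a\epsilon)^2\big)$ unlabeled
instances and no labels, one can find a classifier whose error rate is at most
$R(S^*)+\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Choose a pair $(S_1,S_2)\in\mathcal H_1\times\mathcal H_2$ that agrees on the whole
sample. The two Bayes classifiers almost surely form such a pair. By Sauer's lemma, the
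sets $S_1\oplus S_2$ form a class of VC-dimension $O(V)$. Apply Lemma~\ref{lem:vc} to this
class, with all labels set to $0$ and $\gamma=a\epsilon$. With probability at least
$1-\delta$ we get $q\le a\epsilon$, and then $\Pr(E_1)\le2\Phi\le q/a\le\epsilon$ by
Lemma~\ref{lem:avg}. Output $S_1$.
\end{proof}

\section{Conclusion}

At a contention point exactly one view is wrong, so the average error on the contention
region is $\frac12$. Learning on that region lowers it to $\frac18$, non-degradation
prevents a loss elsewhere, and expansion ensures that the region carries a fixed share of
the error. This is the whole reason for the logarithmic bound of Wang and Zhou. The
learning step needs the local noise condition, without which the bound fails for their
algorithm. It remains open whether the factor $\alpha^{-2k}$ in Theorem~\ref{thm:pool}
can be removed for $\alpha<1$.

\end{document}
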